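# The Cost of Stabilizing Bipartite Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed bipartite quantum system with a fixed coupling is to be held at prescribed Schmidt coefficients $\sigma_1\ge\sigma_2\ge\dots$ by local controls. For almost every coupling, the norm of the weakest constant control that does so is determined near the product states, up to a factor $2+o(1)$ and a bounded additive term. For two $d$-level systems with $d\ge4$, this norm has order $1/\sigma_\kappa$, where $\kappa=\lceil(d+1-\lfloor\sqrt{2d-2}\rfloor)/2\rceil$, and time-dependent controls do not improve the order. The estimate for constant controls has bosonic and fermionic analogues. For distinguishable subsystems, bounded controls suffice for all couplings and all Schmidt coefficients if and only if one subsystem is a qubit or both are qutrits. Finally, for almost every coupling of two $d$-level systems, no integrable control keeps the Schmidt rank below $(1-1/\sqrt2)d$ during a time interval. This bound is attained up to one on an open set of couplings.

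**Keywords.** Bipartite entanglement, local unitary control, stabilization, compensating Hamiltonian, Schmidt decomposition, degeneracy loci

**MSC Codes.** 81Q93, 15A18, 81P42, 14M12

## 1. Introduction

A coupling that generates entanglement continues to act after the desired state has been prepared. If it cannot be switched off, local controls have to cancel its effect. Malvetti [Mal24] showed that a constant local *compensating Hamiltonian* can always do this when the prescribed singular values (Schmidt coefficients) are distinct and non-zero. The general formula for this Hamiltonian, however, can diverge when two singular values meet or one vanishes.

Malvetti and Van Damme [MV24, Sec. 3.1] found that for two qubits these divergences can be removed by choosing the right state among those with the prescribed singular values. They also stabilized a class of fermionic four-level systems, and a maximally entangled state for a class of coupled qutrits. This paper asks how far such a removal of divergences can go.

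Let $H$ be the coupling, and let $M(\sigma)$ be the least norm of a local Hamiltonian that makes some state with singular values $\sigma$ stationary. Coinciding non-zero singular values turn out to be harmless at full rank. For a qubit coupled to any system, and for two qutrits, we prove that $M(\sigma)\le10\|H\|$ for all $H$ and $\sigma$.

In all other dimensions, $M$ diverges at the product states for almost every coupling, and our main result gives the exact order. For two $d$-level systems with $d\ge4$, almost every $H$, and $\sigma$ close to $(1,0,\dots,0)$,

$$
\frac{c(H)}{\sigma_\kappa}\le M(\sigma)\le\frac{6\|H\|}{\sigma_\kappa},\qquad \kappa=\Big\lceil\frac{d+1-\lfloor\sqrt{2d-2}\rfloor}{2}\Big\rceil ,
$$

with $c(H)>0$. Thus a single singular value near the middle of the list governs the cost. For $d=100$ it is the 44th, and the last 56 may vanish without changing the order. A finer estimate determines $M$ up to a factor $2+o(1)$ that does not depend on the dimension. Near other rank-deficient states we obtain a general lower bound, but we do not determine the order of $M$.

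Conditions for a product state to be an eigenstate are known from the theory of factorizing fields [CRC16, PCR21]. Potentials that diverge at the boundary of the admissible marginals occur in density matrix functional theory [SS19, BWMS20]. There the marginal is prescribed, whereas here we optimize over its eigenvectors. Our dimension counts are infinitesimal versions of those used for universal entanglers [CDJYY08, CJKZZ12, KCZ13], where the same exceptional dimensions appear. The new contributions are the matching bounds on the control strength, the construction of stationary states attaining them, and the uniform bounds for arbitrary couplings in the exceptional dimensions.

### 1.1. Outline

Section 2 defines the stabilization cost and gives two ways of building compensating Hamiltonians. Section 3 determines the cost near the product states. Section 4 classifies the dimensions in which it is always bounded. Section 5 treats time-dependent controls and the least Schmidt rank that can be maintained. The facts about generic couplings are proved in Appendix A.

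## 2. Control System and Stabilization Cost

Except in Section 3.4, the subsystems are distinguishable and have dimensions $2\le d_1\le d_2$. The symbol $\|\cdot\|$ denotes the operator norm, and "almost every" refers to Lebesgue measure.

### 2.1. Full control system

We identify a state with a $d_1\times d_2$ matrix $\psi$ of unit length for the Hilbert–Schmidt inner product $\langle\cdot,\cdot\rangle$. Its singular values are $\sigma_1\ge\dots\ge\sigma_{d_1}\ge0$. The coupling $H$ is a Hermitian operator on this matrix space. A local Hamiltonian $H_c=E\otimes\mathbb 1+\mathbb 1\otimes F^\top$ acts by $\psi\mapsto E\psi+\psi F$. The letters $E,F$, with or without indices, always denote Hermitian matrices.

The control system is

$$
\dot\psi(t)=-\mathrm i\,(H+H_c(t))\,\psi(t),\tag{B}
$$

where $H_c(t)$ is any locally integrable local Hamiltonian. We define the *stabilization cost*

$$
M(\sigma)=\min\{\|H_c\|:\ H_c\text{ local},\ (H+H_c)\psi=0\text{ for some }\psi\text{ with singular values }\sigma\},
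$$

with $M(\sigma)=\infty$ if the set is empty.

An element $g=(V,W)$ of $G=\mathrm U(d_1)\times\mathrm U(d_2)$ acts by $g\psi=V\psi W^*$. Put $H_g=g^{-1}Hg$ and $\Sigma=\operatorname{diag}(\sigma)$. Here and below, matrices are padded with zeros to the required size.

We have $\|H_c\|\le\|E\|+\|F\|$. Equality holds after a multiple of the identity is moved from $F$ to $E$ so that the extreme eigenvalues of $F$ are opposite. Hence

$$
M(\sigma)=\min\{\|E\|+\|F\|:\ H_g\Sigma=E\Sigma+\Sigma F\text{ for some }g\in G\}.\tag{1}
$$

### 2.2. Compensating Hamiltonians

Split the matrix space as $\mathcal D_r\oplus\mathcal T_r\oplus\mathcal N_r$. The space $\mathcal D_r$ consists of the first $r$ diagonal entries, $\mathcal N_r$ of the entries with both indices greater than $r$, and $\mathcal T_r$ of the remaining entries. If $\sigma$ has exactly $r$ non-zero entries and they are distinct, then

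$$
\{E\Sigma+\Sigma F\}=\mathcal D_r^{\mathbb R}\oplus\mathcal T_r,\tag{2}
$$

where $\mathcal D_r^{\mathbb R}$ denotes the real matrices in $\mathcal D_r$. Indeed, the $(i,j)$ entry and the conjugate of the $(j,i)$ entry depend on $(E_{ij},F_{ij})$ through a matrix of determinant $\sigma_j^2-\sigma_i^2$. For $j>d_1$ the entry is simply $\sigma_iF_{ij}$.

These determinants cause the divergence at coinciding singular values. At full rank it can always be avoided.

**Proposition 2.1.** *For every coupling, $M(\sigma)\le\|H\|/\sigma_{d_1}$ whenever $\sigma_{d_1}>0$. This also holds for $d_1=1$.*

*Proof.* Let $\psi$ maximize $\langle\psi,H\psi\rangle$ among the states with singular values $\sigma$, and put $Y=H\psi$. Differentiating along $\psi e^{\mathrm itF}$ for all $F$ gives $\psi^*Y=Y^*\psi$. The matrix $R=\psi^*(\psi\psi^*)^{-1}$ satisfies $\psi R=\mathbb 1$ and $\|R\|=1/\sigma_{d_1}$. Hence $E=YR=R^*(\psi^*Y)R$ is Hermitian, has norm at most $\|H\|/\sigma_{d_1}$, and satisfies $E\psi=R^*Y^*\psi=R^*\psi^*Y=Y$. ∎

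Write $n_i=d_i-1$, and let $Z'$ denote the matrix $Z$ with its first row and column deleted. The next lemma splits off one isolated singular value.

**Lemma 2.2.** *Let $\sigma$ be the ordered list of the non-negative numbers $a,\tau_1,\dots,\tau_{n_1}$. Put $D=\operatorname{diag}(\tau)$ and $Z=H_g(a\oplus D)$. Suppose that*

$$
Z'=E_1D+DF_1,\qquad Z_{11}=\lambda a,\qquad\lambda\in\mathbb R.
$$

*Suppose also that $|a-\tau_i|\ge\gamma>0$ for all $i$, and that $a\ge\gamma$ if $d_1<d_2$. Then*

$$
M(\sigma)\le\|E_1\|+\|F_1\|+|\lambda|+\sqrt2\,\|H\|/\gamma .
$$

*Proof.* Write

$$
Z=\begin{pmatrix}\lambda a&v^*\\u&Z'\end{pmatrix},\qquad E=\begin{pmatrix}\lambda&x^*\\x&E_1\end{pmatrix},\qquad F=\begin{pmatrix}0&y^*\\y&F_1\end{pmatrix}.
$$

The equation $Z=E(a\oplus D)+(a\oplus D)F$ reduces to $ax+Dy=u$ and $D^*x+ay=v$. This Hermitian system has eigenvalues $a\pm\tau_i$, together with $a$ if $d_1<d_2$. Since $\|u\|^2+\|v\|^2\le\|H\|^2$, its solution satisfies $\|x\|+\|y\|\le\sqrt2\|H\|/\gamma$. ∎

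## 3. Stabilization of Weakly Entangled States

We now study $M(\sigma)$ as $\sigma$ approaches $\sigma^0=(1,0,\dots,0)$. Section 3.1 reduces the lower bound to a linear problem. Section 3.2 solves that problem up to a factor two, and Section 3.3 turns its solution into an exactly stationary state.

### 3.1. Reduction to a linear problem

Let $e=\operatorname{diag}(\sigma^0)$ and define

$$
N:G\to\mathbb C^{n_1\times n_2},\qquad N(g)=(H_ge)'.
$$

This is the part of the drift at the product state $ge$ that no local Hamiltonian can cancel. Its singular values are denoted $s_1(g)\ge s_2(g)\ge\dots$. The subgroup $G'=\mathrm U(n_1)\times\mathrm U(n_2)$ fixes $e$, and $N(gh)=h^{-1}N(g)$ for $h\in G'$. Set

$$
\rho=\min\{r\ge0:(n_1-r)(n_2-r)\le n_1+n_2\},\qquad\kappa=1+\lceil\rho/2\rceil .
$$

Then $\kappa<d_1$, and $\kappa=1$ exactly when $(d_1-2)(d_2-2)\le1$. For $d_1=d_2$ this is the index given in the introduction.

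Let $\mathcal R_r$ be the manifold of $n_1\times n_2$ matrices of rank $r$. Let $\mathcal R_r^\circ$ be its open subset on which the non-zero singular values are distinct. We call $H$ *generic* if, for every $r$, the map $N$ is transverse to $\mathcal R_r$ and $N^{-1}(\mathcal R_r^\circ)$ is dense in $N^{-1}(\mathcal R_r)$. The following is proved in Appendix A.

**Lemma 3.1.**

(a) *Almost every coupling is generic.*

(b) *For a generic coupling, $\operatorname{rank}N(g)\ge\rho$ for all $g$.*

(c) *For every coupling, $\operatorname{rank}N(g)\le\rho$ for some $g$.*

The cost will be compared with

$$
\Lambda(\sigma)=\min_{g\in G}\ \max_{1\le j\le\lceil n_1/2\rceil}\ \frac{s_{2j-1}(g)}{\sigma_{j+1}},
$$

where $0/0=0$ and $s/0=\infty$ for $s>0$. The minimum exists by lower semicontinuity.

**Proposition 3.2.** *For every coupling and every $\varepsilon>0$, the inequality $\Lambda(\sigma)\le(1+\varepsilon)M(\sigma)$ holds for all $\sigma$ sufficiently close to $\sigma^0$.*

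*Proof.* Otherwise there are $\sigma^{(m)}\to\sigma^0$ and finite $\mu_m>0$ with

$$
M(\sigma^{(m)})\le\mu_m,\qquad(1+\varepsilon)\mu_m<\Lambda(\sigma^{(m)}).
$$

Choose $g_m,E_m,F_m$ attaining (1), and pass to a subsequence with $g_m\to g$. Since $\Sigma_m$ is diagonal,

$$
(H_{g_m}\Sigma_m)'=E_m'\Sigma_m'+\Sigma_m'F_m'.
$$

Weyl's inequality $s_{2j-1}(A+B)\le s_j(A)+s_j(B)$ bounds the $(2j-1)$-th singular value of this matrix by $\mu_m\sigma^{(m)}_{j+1}$. The matrix converges to $N(g)$. For large $m$, every non-zero $s_{2j-1}(g)$ is therefore at most $(1+\varepsilon)\mu_m\sigma^{(m)}_{j+1}$. Using this $g$ in the definition of $\Lambda$ gives a contradiction. ∎

### 3.2. Solution of the linear problem

The index $2j-1$ suggests that one singular value of the state can absorb two singular values of $N(g)$. We realize this in a form that is insensitive to coincidences among the $\sigma_i$.

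Let $s_1\ge\dots\ge s_r>0$ with $r\le n_1$, and put $k=\lceil r/2\rceil$. Define a real symmetric matrix $X(s)$ by placing, for each $j\le\lfloor r/2\rfloor$, the block

$$
\begin{pmatrix}s_{2j-1}-s_{2j}&\sqrt{s_{2j-1}s_{2j}}\\ \sqrt{s_{2j-1}s_{2j}}&0\end{pmatrix}
$$

in rows and columns $j$ and $k+j$. If $r$ is odd, also put $X_{kk}=s_r$. All other entries vanish. For $r=0$ we set $X=0$, and conditions on $\tau_k$ below are void.

**Lemma 3.3.** *We have $X(s)=V\operatorname{diag}(s)V^\top$ for a unitary $V$ depending smoothly on $s$. Moreover, let $D=\operatorname{diag}(\tau)$ with $\tau_1\ge\dots\ge\tau_{n_1}\ge0$ and $\tau_k>0$. Then there is a real symmetric $A$ with*

$$
X(s)=AD+DA,\qquad\|A\|\le\max_{j\le k}\ s_{2j-1}/\tau_j .
$$

*Proof.* The $j$-th block has the distinct eigenvalues $s_{2j-1}$ and $-s_{2j}$. Its normalized real eigenvectors, with the second multiplied by $\mathrm i$, give the columns of $V$.

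Set $A_{il}=X_{il}/(\tau_i+\tau_l)$ where $X_{il}\ne0$, and $A_{il}=0$ elsewhere. Then $X=AD+DA$. The $j$-th block of $A$ lies entrywise between zero and the $j$-th block of $X/\tau_j$. The operator norm is monotone on matrices with non-negative entries, which gives the bound. ∎

### 3.3. Exactly stationary states

**Lemma 3.4.** *Let $H$ be generic and let $N(g_0)\in\mathcal R_r^\circ$. For every $\sigma$ sufficiently close to $\sigma^0$, there are $g\in G$ and $s_1>\dots>s_r>0$ with $(H_g\Sigma)'=X(s)$. They can be chosen so that $s_i\to s_i(g_0)$ as $\sigma\to\sigma^0$.*

*Proof.* By (2), the derivative of $(h,s)\mapsto h\operatorname{diag}(s)$ at $h=\mathbb 1$ and distinct positive $s_i$ has image $\mathcal D_r\oplus\mathcal T_r$. This is the tangent space of $\mathcal R_r$, so the map has smooth local sections over $\mathcal R_r^\circ$. Together with Lemma 3.3, this gives smooth maps $h(Y)\in G'$ and $s(Y)$ such that

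$$
Y=h(Y)X(s(Y))
$$

for $Y\in\mathcal R_r$ near $N(g_0)$. Consider, for $\sigma\in\mathbb R^{d_1}$,

$$
\Phi(g,Y,\sigma)=\big(H_g\,h(Y)\Sigma\big)'-Y.
$$

Since $G'$ fixes $e$, we have $\Phi(g,Y,\sigma^0)=N(g)-Y$. Transversality says precisely that the derivative of this map in $(g,Y)$ is surjective at $(g_0,N(g_0))$. By the implicit function theorem, $\Phi$ has a zero for every nearby $\sigma$, and this zero tends to $(g_0,N(g_0))$. At the zero,

$$
(H_{gh(Y)}\Sigma)'=h(Y)^{-1}Y=X(s(Y)).\qquad∎
$$

**Theorem 3.5.** *Let $H$ be generic and $\varepsilon>0$. For all $\sigma$ sufficiently close to $\sigma^0$, including those with repeated or vanishing entries,*

$$
\frac{\Lambda(\sigma)}{1+\varepsilon}\le M(\sigma)\le(2+\varepsilon)\Lambda(\sigma)+3\|H\|.
$$

*Proof.* The lower bound is Proposition 3.2. Suppose that the upper bound fails along a sequence $\sigma^{(m)}\to\sigma^0$. Then each $\Lambda(\sigma^{(m)})$ is finite. Let it be attained at $g_m$, and pass to a subsequence with $g_m\to g_\infty$. Put $r=\operatorname{rank}N(g_\infty)$ and $k=\lceil r/2\rceil$. Fix $\theta>1$ with $2\theta^3\le2+\varepsilon$.

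By genericity there is $g_0$ with $N(g_0)\in\mathcal R_r^\circ$ and $s_i(g_0)\le\theta s_i(g_\infty)$ for $i\le r$. For large $m$, Lemma 3.4 provides $g$ and $s$ such that $Z=H_g\Sigma_m$ satisfies $Z'=X(s)$ and

$$
0<s_i\le\theta s_i(g_0)\le\theta^2s_i(g_\infty)\le\theta^3s_i(g_m)\qquad(i\le r).
$$

Finiteness of $\Lambda(\sigma^{(m)})$ now implies $\sigma^{(m)}_{k+1}>0$. Lemma 3.3 gives

$$
Z'=A\Sigma_m'+\Sigma_m'A,\qquad\|A\|\le\theta^3\Lambda(\sigma^{(m)}).
$$

Both $\langle\Sigma_m,Z\rangle$ and $\langle\Sigma_m',Z'\rangle$ are real, so $Z_{11}$ is real. Apply Lemma 2.2 with $a=\sigma_1^{(m)}$ and $\gamma=\sigma_1^{(m)}-\sigma_2^{(m)}$ to obtain

$$
M(\sigma^{(m)})\le2\theta^3\Lambda(\sigma^{(m)})+(1+\sqrt2)\|H\|/\gamma .
$$

Since $\gamma\to1$, this is a contradiction. ∎

**Corollary 3.6.** *Let $(d_1-2)(d_2-2)\ge2$ and let $H$ be generic. There is $c>0$ such that, for all $\sigma$ sufficiently close to $\sigma^0$,*

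$$
c/\sigma_\kappa\le M(\sigma)\le6\|H\|/\sigma_\kappa .
$$

*In particular, such a $\sigma$ can be stabilized if and only if it has at least $\kappa$ non-zero entries.*

*Proof.* Put $k=\kappa-1\ge1$, so that $2k-1\le\rho\le2k$. By Lemma 3.1(b) and compactness, $s_{2k-1}$ has a positive minimum $c'$ on $G$. Thus $\Lambda\ge c'/\sigma_\kappa$. At a point given by Lemma 3.1(c), only the terms with $j\le k$ contribute, so $\Lambda\le\|H\|/\sigma_\kappa$. Now use Theorem 3.5 with $\varepsilon=1$. ∎

No special choice of coupling allows a larger index in the lower bound.

**Proposition 3.7.** *For every coupling there is a sequence $\sigma\to\sigma^0$ along which $M(\sigma)$ is finite and $\sigma_{\kappa+1}M(\sigma)\to0$.*

*Proof.* By Lemma 3.1(c) we can choose $g$ such that $N(g)=X(s)$ has rank $r\le\rho$. Let $D$ have $k=\lceil r/2\rceil$ ones followed by zeros on its diagonal, and take $A$ from Lemma 3.3. Obtain $E_1$ and $F_1$, of sizes $n_1$ and $n_2$, by adding $t$ to all diagonal entries of $A$ with index greater than $k$. Then $E_1D+DF_1=X(s)$ still holds.

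The $2\times2$ blocks of $E_1,F_1$ have the form $\left(\begin{smallmatrix}\alpha&\beta\\\beta&t\end{smallmatrix}\right)$ with $\alpha\ge0$ and $\beta>0$. As $t\to\infty$, each eigenvalue of $E_1$ or $F_1$ therefore tends to $+\infty$, to a positive number, or to zero strictly from below. Fix $t$ so large that no eigenvalue and no sum of two eigenvalues vanishes. The local Hamiltonian

$$
L\psi=(0\oplus E_1)\psi+\psi(0\oplus F_1)
$$

then has kernel $\mathbb Ce$.

By perturbation theory for a simple eigenvalue, $H_g+\mu L$ has, as $\mu\to\infty$, a bounded eigenvalue with eigenvector $e-\phi/\mu+O(\mu^{-2})$. Here

$$
L\phi=H_ge-\langle e,H_ge\rangle e,
$$

and hence $\phi'=D$. The Schur complement of the upper left entry of the eigenvector is $-D/\mu+O(\mu^{-2})$. The eigenvector is therefore within $O(\mu^{-2})$ of a matrix of rank $k+1\le\kappa$. After normalization, $\sigma_{\kappa+1}=O(\mu^{-2})$ and $M(\sigma)=O(\mu)$. ∎

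### 3.4. Bosons and fermions

For two indistinguishable $d$-level systems, $\psi$ is symmetric (bosons, $d\ge2$) or skew-symmetric (fermions, $d\ge4$). The group $G=\mathrm U(d)$ acts by $V\psi V^\top$. Local Hamiltonians have $F=E^\top$, and we measure their strength by $2\|E\|$.

The singular values come from the Autonne–Takagi and Hua factorizations [Mal24, Sec. 2.2]. In the fermionic case the normal form is

$$
\operatorname{diag}(\sigma)\otimes J,\qquad J=\tfrac1{\sqrt2}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

In that case the prime deletes two rows and columns, and "rank" means half the matrix rank. With these conventions $N$, $\Lambda$ and genericity are defined as before.

**Proposition 3.8.** *Let $\rho$ be the least $r\ge0$ satisfying*

$$
\binom{d-r}2\le d-1\quad\text{(bosons)},\qquad\binom{d-2-2r}2\le2(d-2)\quad\text{(fermions)},
$$

*and let $\kappa=1+\lceil\rho/2\rceil$. For almost every coupling, Theorem 3.5 holds with $3$ replaced by an absolute constant. For bosons with $d\ge3$ and fermions with $d\ge8$, the cost $M(\sigma)$ then has order $1/\sigma_\kappa$ near $\sigma^0$. In the smaller dimensions it is bounded near $\sigma^0$.*

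*Proof.* We check the ingredients of the preceding proofs.

In each displayed inequality, the left side is the complex codimension of $\mathcal R_r$ and the right side is the dimension of the variety of unentangled states. The proof of Lemma 3.1 uses the dimensions only through these two numbers. Weyl's inequality is unchanged for bosons. For fermions it is applied to the doubled list of singular values, at the index $4j-3$.

The first part of Lemma 3.3 is already a Takagi factorization, and its second part has $A=A^\top$. For fermions, tensor $X$ and $D$ with $J$, and tensor $A$ and $V$ with $\mathbb 1_2$. The analogue of (2) holds because the off-diagonal equations split into real equations with coefficients proportional to $\sigma_i\pm\sigma_j$. Thus Lemma 3.4 carries over.

Finally, in Lemma 2.2 with $a=\sigma_1$, take $\lambda/2$ times the identity as the corner of $E$. The lower left block of the equation becomes

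$$
\sigma_1x+D\bar x=u\qquad\text{or}\qquad\sigma_1xJ+(D\otimes J)\bar x=u,
$$

and the upper right block follows by symmetry. Both real-linear maps of $x$ are bounded below by $(\sigma_1-\sigma_2)/\sqrt2$. This changes only the additive constant. ∎

## 4. Stabilization of Qubits and Qutrits

When $\rho=0$, every coupling has a product state that can be made stationary. Splitting off this state gives a bound for all singular values, with no genericity assumption.

**Theorem 4.1.** *For every coupling and every $\sigma$,*

$$
M(\sigma)\le4\|H\|\quad\text{if }d_1=2,\qquad M(\sigma)\le10\|H\|\quad\text{if }d_1=d_2=3 .
$$

*In all other dimensions, for almost every coupling, $M(\sigma^0)=\infty$ and $M$ is unbounded even on the $\sigma$ with distinct non-zero entries.*

*Proof.* The last assertion follows from Corollary 3.6.

In the two listed cases, Lemma 3.1(c) gives $g$ with $N(g)=0$. Let $K$ be the compression of $H_g$ to the lower right block. It is a coupling in dimensions $n_1\times n_2$ with $\|K\|\le\|H\|$. Since $H_g$ is Hermitian, it has no matrix elements in either direction between $e$ and this block. Hence, for $h\in G'$, the matrix $Z=H_{gh}(a\oplus D)$ satisfies

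$$
Z'=K_hD,\qquad Z_{11}=a\langle e,H_ge\rangle .
$$

Suppose that the cost for $K$ is always at most $C\|K\|$. By homogeneity, we can choose $h$ so that $Z'=E_1D+DF_1$ with $\|E_1\|+\|F_1\|\le C\|H\|$. Lemma 2.2 then gives

$$
M(\sigma)\le(C+1+\sqrt2/\gamma)\|H\|.\tag{3}
$$

Let $d_1=2$. Proposition 2.1 allows $C=1$, and it also settles the case $\sigma_2\ge1/4$. If $\sigma_2<1/4$, take $a=\sigma_1$ and $\gamma=\sigma_1-\sigma_2>1/\sqrt2$ in (3).

For two qutrits we may now use $C=4$. If $\sigma_1-\sigma_2\ge1/3$, take $a=\sigma_1$. If $\sigma_2-\sigma_3\ge1/3$, take $a=\sigma_3$. In both cases (3) gives $M(\sigma)\le(5+3\sqrt2)\|H\|\le10\|H\|$. If both gaps are less than $1/3$, then $\sigma_3>1/6$, because $(1/6)^2+(1/2)^2+(5/6)^2<1$. Proposition 2.1 covers this last case. ∎

## 5. Time-Dependent Controls

One might hope to lower the cost by letting the state move and only requiring a singular value to stay small. We show that the order of the lower bound persists, and obtain a second bound that holds on the whole state space.

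For a state $\psi$, let $P_1$ and $P_2$ project onto the ranges of $\psi$ and $\psi^*$. Define

$$
N_\psi=(\mathbb 1-P_1)(H\psi)(\mathbb 1-P_2),\qquad\nu(\psi)=\operatorname{rank}\psi+\big\lceil\tfrac12\operatorname{rank}N_\psi\big\rceil .
$$

**Lemma 5.1.** *Let $\mathcal K$ be a compact set of states on which $\nu\ge k\ge2$. There is $\delta\in(0,1]$ with the following property. Suppose that a solution of (B) on $[0,\Delta]$, with $0<\Delta\le\delta$, starts within distance $\delta$ of $\mathcal K$ and has $\sigma_k\le\delta\Delta$ at both endpoints. Then $\int_0^\Delta\|H_c\|\,dt\ge\delta$.*

*Proof.* Otherwise take a sequence of counterexamples with $\delta\to0$. Let $U(t)$ be the local propagator generated by $H_c$ alone, so that $\|U(t)-\mathbb 1\|\le\delta$. The curve $\chi(t)=U(t)^{-1}\psi(t)$ has the same singular values as $\psi(t)$, and it solves $\dot\chi=-\mathrm iU^{-1}HU\chi$. Along a subsequence,

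$$
\chi(0)\to\psi_*\in\mathcal K,\qquad(\chi(\Delta)-\chi(0))/\Delta\to-\mathrm iH\psi_* .
$$

Truncating the singular value decompositions of the two endpoints to rank at most $k-1$ changes them by $o(\Delta)$. The resulting matrices $\alpha,\beta$ tend to $\psi_*$, and $(\beta-\alpha)/\Delta\to-\mathrm iH\psi_*$. In particular, $r=\operatorname{rank}\psi_*\le k-1$.

Work in Schmidt bases of $\psi_*$, and let $S$ denote the Schur complement of the upper left $r\times r$ block. The map $S$ is smooth near $\psi_*$ and lowers the rank by $r$. Its derivative at $\psi_*$ extracts the lower right block. Therefore

$$
(S(\beta)-S(\alpha))/\Delta\to-\mathrm iN_{\psi_*}.
$$

It follows that $\operatorname{rank}N_{\psi_*}\le2(k-1-r)$. Thus $\nu(\psi_*)\le k-1$, a contradiction. ∎

Let $\ell$ be the least $r$ with $2(d_1-r)(d_2-r)<d_1d_2$. For $d_1=d_2=d$, this is $\ell=\lceil(1-1/\sqrt2)d\rceil$. The next lemma is proved in Appendix A.

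**Lemma 5.2.** *For almost every coupling, $\nu(\psi)\ge\ell$ for all states $\psi$.*

**Theorem 5.3.** *Let $(d_1-2)(d_2-2)\ge2$. For almost every coupling there is $c>0$ with the following property. Let $0<\eta\le c$, and suppose that a solution of (B) satisfies one of these conditions throughout $[0,T]$:*

(i) *$\sigma_2(t)\le c$ and $\sigma_\kappa(t)\le\eta$;*

(ii) *$\sigma_\ell(t)\le\eta$.*

*Then*

$$
\int_0^T\|H_c(t)\|\,dt\ge\frac{cT}\eta-1 .
$$

*In particular, no solution has Schmidt rank less than $\ell$ throughout an interval of positive length.*

*Proof.* In these dimensions $\kappa,\ell\ge2$. For (i), apply Lemma 5.1 to the product states with $k=\kappa$, using Lemma 3.1(b). For (ii), apply it to all states with $k=\ell$, using Lemma 5.2. Let $\delta$ be the smaller of the two constants. Choose $c\le\delta^2$ so small that every state with $\sigma_2\le c$ is within $\delta$ of a product state.

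Cutting $[0,T]$ into intervals of length $\eta/\delta$ bounds the integral below by $\delta\lfloor\delta T/\eta\rfloor\ge cT/\eta-1$. The last assertion follows by letting $\eta\to0$. ∎

By Corollary 3.6, constant controls attain the order $T/\eta$ in case (i). The following construction shows that the rank bound is nearly optimal too.

**Proposition 5.4.** *Let $\sigma$ have exactly $r$ non-zero entries, all distinct, and assume that*

$$
2(d_1-r)(d_2-r)+r\le d_1d_2 .
$$

*Then $M(\sigma)<\infty$ on a non-empty open set of couplings. For $d_1=d_2\ge4$, the assumption holds with $r=\ell+1$.*

*Proof.* The assumption says that $\dim\mathcal T_r\ge\dim\mathcal N_r$. Choose a surjective complex-linear map $B:\mathcal T_r\to\mathcal N_r$. Let $P$ project onto $\mathcal D_r\cap\Sigma^\perp$, and put $H=P+B+B^*$. Then $H\Sigma=0$. Let $\Pi$ be the real orthogonal projection onto

$$
\mathcal W=\mathrm i(\mathcal D_r^{\mathbb R}\cap\Sigma^\perp)\oplus\mathcal N_r .
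$$

By (2), the derivative of $g\mapsto\Pi H_g\Sigma$ at the identity has image $\Pi H(\mathrm i\mathcal D_r^{\mathbb R}\oplus\mathcal T_r)=\mathcal W$. By the implicit function theorem, every coupling $\tilde H$ near $H$ therefore admits $g$ with $\Pi\tilde H_g\Sigma=0$. The component of $\tilde H_g\Sigma$ along $\mathrm i\Sigma$ vanishes because $\tilde H_g$ is Hermitian. Hence $\tilde H_g\Sigma$ lies in the space (2), and $M(\sigma)<\infty$ for $\tilde H$.

For the last assertion, put $z=d-\ell=\lfloor d/\sqrt2\rfloor$. Then $2z^2\le d^2-1$ and $5z\ge d+2$, so $2(z-1)^2+(d-z+1)\le d^2$. ∎

## Appendix A. Generic Coupling Hamiltonians

We use the parametric transversality theorem [GP74, Ch. 2]: if a smooth family of maps is jointly transverse to a submanifold, then almost every member of the family is transverse to it.

*Proof of Lemma 3.1.* (a) For fixed $g$, the real-linear map $H\mapsto N(g)$ is surjective. To see this, take $H_g=|Y\rangle\langle e|+|e\rangle\langle Y|$ with $Y$ in the lower right block. Hence $(H,g)\mapsto N(g)$ is a submersion.

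The set $\mathcal R_r\setminus\mathcal R_r^\circ$ is semialgebraic and has empty interior in $\mathcal R_r$. It is therefore a finite union of submanifolds of smaller dimension. For almost every $H$, the map $N$ is transverse to all these submanifolds and to every $\mathcal R_r$. Their preimages then have smaller dimension than $N^{-1}(\mathcal R_r)$, which gives the required density.

(b) If $N^{-1}(\mathcal R_r)$ is non-empty, it has real codimension $2(n_1-r)(n_2-r)$ in $G$. It is also a union of fibres of the map $g\mapsto[ge]$ onto $\mathbb P^{n_1}\times\mathbb P^{n_2}$. Its codimension is therefore at most $2(n_1+n_2)$, so $r\ge\rho$.

(c) This is an instance of the non-emptiness theorem for degeneracy loci [FL81]. We give a direct argument that also covers Section 3.4. Adding a multiple of the identity to $H$ does not change $N$, so assume that $H$ is invertible. Let $\mathbb P^m$ be the projective state space.

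Consider the pairs $([p],[Z])\in\mathbb P^m\times\mathbb P^m$ in which $p$ is unentangled and the map $\ker p\to\operatorname{coker}p$ induced by $HZ$ has rank at most $\rho$. They form a closed subvariety of dimension

$$
(n_1+n_2)+m-(n_1-\rho)(n_2-\rho)\ge m .
$$

Every closed subvariety of dimension at least $m$ meets the diagonal. Indeed, it contains one of dimension exactly $m$, whose class is a non-zero, non-negative combination of the classes $[\mathbb P^i\times\mathbb P^{m-i}]$. Each of these has intersection number one with the diagonal. A point $([ge],[ge])$ of the intersection satisfies $\operatorname{rank}N(g)\le\rho$. ∎

*Proof of Lemma 5.2.* We may assume that $r=\ell-1\ge1$. Put $q=(d_1-r)(d_2-r)$, so that $2q\ge d_1d_2$.

Suppose that $\nu(\psi)\le r$. Write $N_\psi=N_1+N_2$ with both summands of rank at most $r-\operatorname{rank}\psi$. Choose orthogonal projections $Q_1,Q_2$ of rank $r$. The range of $Q_1$ is to contain those of $\psi$ and $N_1$, and the range of $Q_2$ those of $\psi^*$ and $N_2^*$. Then

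$$
\psi=Q_1\psi Q_2,\qquad(\mathbb 1-Q_1)(H\psi)(\mathbb 1-Q_2)=0 .
$$

The triples $(Q_1,Q_2,[\psi])$ satisfying the first equation form a manifold of real dimension $2(d_1d_2-q-1)<2q$. For each triple, the second equation imposes $2q$ independent real-linear conditions on $H$. The couplings admitting such a triple are thus the smooth image of a manifold of smaller dimension than the space of all couplings. They form a null set. ∎
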